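# Optimal Hardness of Approximation for Edge-Based Prunings of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture over all edge-based prunings of a tree can be maintained efficiently, and Pereira and Singer (1999) suggested that the technique might carry over to Bayesian networks. We determine how closely an efficient learner that predicts with networks can approach the best pruning when the template has directed cycles. Suppose the data come from a fully observed network on $N$ binary variables with at most two parents per node. The best network with no edges has logarithmic loss at most $N$ times the optimum. We prove that, unless NP = RP, no polynomial-time learner of this kind guarantees the factor $N^{1-\varepsilon}$, for any fixed $\varepsilon>0$. The learner may use any variable order, decision trees of depth $N^{\gamma}$ at the nodes, and mixtures of $2^{N^{\gamma}}$ such networks, where $\gamma=\varepsilon/66$. The proof rests on a monotone circuit that decodes sparse inputs. The same circuit shows that minimum monotone circuit satisfiability, minimum key and target set selection are NP-hard to approximate within $m^{1-\varepsilon}$ on instances of size $m$. We do not use the PCP theorem.

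**Keywords:** mixture models, Bayesian networks, online learning, hardness of approximation, monotone circuits

## 1. Introduction

An online algorithm can predict almost as well as the best pruning of a template tree at little more than the cost of evaluating the tree (Willems, Shtarkov, & Tjalkens, 1995; Helmbold & Schapire, 1997). Pereira and Singer (1999) obtained this guarantee for prunings that delete individual edges, and named Bayesian networks as a possible next application. For a network, the template is a directed graph of candidate dependencies, and a pruning keeps an acyclic set of them.

If the template is itself acyclic, the nodes choose their parents independently and the mixture factors (Buntine, 1991). Efficient methods are also known for networks with one parent per node (Chow & Liu, 1968), and for networks of bounded in-degree with a given chordal skeleton (Bhattacharyya et al., 2024). In general, finding the best network is NP-hard (Chickering, 1996; Chickering, Heckerman, & Meek, 2004), even when a small exact representation is promised (Bhattacharyya et al., 2025). Those results leave room for an algorithm whose loss is a modest multiple of the best loss. For polytrees, Dasgupta (1999) excluded some constant multiple. Harviainen, Sommer, and Sorge (2026) give strong inapproximability results for polytrees with general scores, which need not be losses on any data.

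We show that almost nothing can be guaranteed beyond what is obtained by deleting every edge. The empty network is always within a factor $N$ of the best logarithmic loss. Unless NP = RP, an efficient learner that predicts with networks cannot guarantee $N^{1-\varepsilon}$. This holds when the data are generated by a pruning with two parents per node and the learner has any polynomial number of examples. It also holds when the learner may use $N^\gamma$ parents per node and mixtures of $2^{N^\gamma}$ networks, for a small $\gamma>0$ depending on $\varepsilon$. It does not cover arbitrary efficient predictors, a point to which we return in Section 6.

The main obstacle is combinatorial. When dependencies are deterministic, a network pays only for the variables that it cannot derive from earlier ones. A good network thus corresponds to a small set from which everything else follows. Finding such a set is the minimum key problem (Lucchesi & Osborn, 1978), a close relative of target set selection and of finding a lightest satisfying assignment of a monotone circuit.

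The worst-case hardness factors that we know of for these problems are all $m^{o(1)}$ (Alekhnovich et al., 2001; Dinur & Safra, 2004; Chen, 2009). The largest, $m^{1/(\log\log m)^{O(1)}}$, comes from the PCP of Dinur, Harsha, and Kindler (2015); see Hirahara (2022). Polynomial factors were obtained by Charikar, Naamad, and Wirth (2016) under a planted dense subgraph conjecture, and by Umans (1999) for variants in which the circuit need not be built from monotone gates. We prove NP-hardness with the optimal exponent for all three problems.

Section 3 constructs the monotone circuit, and Section 4 amplifies its gap. Section 5 converts the result into a probability distribution and derives the bounds for learning. The Appendix treats monotone circuits and target sets.

## 2. Preliminaries

Logarithms are to base 2. A *template* is a directed graph, possibly with cycles, on $N$ binary variables. A *pruning* is an acyclic spanning subgraph in which each node keeps at most two incoming edges. A *source of the template* is a distribution $P$ on $\{0,1\}^N$ given by a pruning and conditional probability tables for its nodes. Its entropy is denoted by $H(P)$.

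At time $t=1,\dots,T$, a learner that knows the template and the earlier observations announces a distribution $Q_t$. It then receives an independent observation $X^t\sim P$ and suffers loss $-\log Q_t(X^t)$. The best fixed network has expected loss $H(P)$ per step.

Two simple strategies frame the problem. Both use the estimator of Krichevsky and Trofimov (1981) for the table entries. If the template has $O(N)$ edges, the uniform mixture of all prunings has expected cumulative loss at most
$$T\,H(P)+O(N\log T),$$
but it is a sum of exponentially many terms. The empty pruning is trivial to maintain. Since each marginal has entropy at most $H(P)$, its expected loss is at most
$$N\cdot T\,H(P)+O(N\log T). \tag{1}$$

We allow the learner much more than the prunings of the template. A *network of depth $\delta$* consists of an ordering of the variables and a decision tree for each variable. The tree queries at most $\delta$ earlier variables on any path, and its leaves hold conditional probabilities. Every Bayesian network with at most $\delta$ parents per node has this form. So does a network whose nodes use mixtures of prunings of a template tree of depth $\delta$.

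A distribution is *$\delta$-local* if it is a mixture of at most $2^\delta$ networks of depth $\delta$, whose orderings may differ. An *efficient $\delta$-local learner* is a randomized polynomial-time algorithm that always outputs $\delta$-local distributions, in a form that allows their probabilities to be evaluated in polynomial time. This includes a weight-allocation algorithm that is charged the weighted average loss of its prunings, provided that it can efficiently draw a pruning according to its weights.

A *rule system* $\mathcal R$ has a finite set $V$ of elements and a list of rules $B\to v$. The *body* $B\subseteq V$ has one or two elements, and the *head* $v$ lies outside $B$. The *size* of $\mathcal R$ is the number of elements plus the number of rules. A set is *closed* if it contains the head of every rule whose body it contains. A set *generates* $\mathcal R$ if its smallest closed superset is $V$. We write $\kappa(\mathcal R)$ for the least size of a generating set. Computing $\kappa$ is the minimum key problem.

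A *monotone circuit* has AND and OR gates of fan-in two. We identify an input with the set $A$ of its coordinates equal to 1, and write $A_z$ for coordinate $z$.

We need the following expander. Let $G$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $a,h$ be positive integers. For a polynomial $f$ over $\mathbb F_q$ of degree less than $n$, put $f_i=f^{h^i}\bmod G$ and
$$E(f)=\{(y,f_0(y),\dots,f_{a-1}(y)) : y\in\mathbb F_q\}\subseteq\mathbb F_q^{a+1}.$$

**Lemma 1** (Guruswami, Umans, & Vadhan, 2009, Theorem 3.3). *For every set $U$ of at most $h^a$ such polynomials,*
$$\Big|\bigcup_{f\in U}E(f)\Big|\ \ge\ \big(q-(n-1)(h-1)a\big)\,|U|.$$

In characteristic two, $G$ can be found in deterministic polynomial time (Shoup, 1990).

## 3. A monotone circuit that decodes sparse inputs

We encode an assignment to a formula by a small set, in such a way that even a much larger set contains few encodings. Umans (1999) used dispersers for this purpose. A general circuit could list the encoded assignments by growing prefixes one bit at a time, in the manner of Goldreich and Levin (1989), and then test each of them. Our task is to maintain the list without negations.

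We store the list in hash tables, one for each function in a small family. A bucket records which literals are true of some string in it. If the bucket holds exactly one string, any predicate of that string can be evaluated monotonically from its literals. A collision can produce false positives, but no false negatives. Some table has no collisions, so the conjunction over all tables is exact.

Marx (2013) used a conjunction over hash functions of a disjunction over buckets to prove parameterized inapproximability. The new step here is to use the exact answers to *rebuild all the tables* for the next prefix length. The process can then be repeated $n$ times at additive cost.

**Lemma 2.** *Fix $0<\eta<1/2$. There is a deterministic polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a monotone circuit $C$ without constants, with $s\ge|\varphi|$ inputs, and to an integer $d$ with $s^{1-\eta}\le d\le s$, such that:*

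1. *If $\varphi$ is satisfiable, $C$ accepts a set of size at most $s^\eta$.*
2. *If $\varphi$ is unsatisfiable, $C$ rejects every set of size less than $d$.*

**Proof:** Add unused variables so that their number $n$ is a sufficiently large power of two, at least the length of the original formula. In Lemma 1 take a constant $a$, and set $h=n^a$ and $q=n^{a+2}$. The inputs of $C$ are indexed by $\mathbb F_q^{a+1}$. Put
$$s=q^{a+1}=n^{(a+1)(a+2)},\qquad d=h^a=n^{a^2}.$$
We choose $a$ large enough that $nq\le s^\eta$ and $d\ge s^{1-\eta}$. For $n>a$, the expansion factor in Lemma 1 is at least 1.

Identify $u\in\{0,1\}^i$, for $i\le n$, with the polynomial $\sum_{j\le i}u_jY^{j-1}$. Given an input $A$, define the *live strings* of length $i$ by
$$U_i=\{u\in\{0,1\}^i:\ E(u_1\cdots u_j)\subseteq A\text{ for all }1\le j\le i\}.$$
If $|A|<d$, then $|U_i|<d$. Otherwise Lemma 1, applied to $d$ members of $U_i$, would give $|A|\ge d$.

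Let $\mathbb K$ be the field with $nd^2$ elements. Each $\alpha\in\mathbb K$ defines a hash function $u\mapsto u(\alpha)$. Two distinct strings of equal length collide for fewer than $n$ values of $\alpha$. Hence, when $|A|<d$, for each $i$ some $\alpha$ is injective on $U_i$.

For a predicate $g$ on $\{0,1\}^i$, given by a Boolean circuit, we construct a monotone gate $\exists_i[g]$ such that
$$\exists_i[g]=1\iff g(u)=1\text{ for some }u\in U_i,\qquad\text{whenever }|A|<d. \tag{2}$$
The *tables* at level $i$ are the particular gates
$$\sigma_i(\alpha,y,j,b)=\exists_i\big[\,u(\alpha)=y\text{ and }u_j=b\,\big],\qquad \alpha,y\in\mathbb K,\ \ j\le i,\ \ b\in\{0,1\}.$$
Constants are allowed for the moment. At level 1, set
$$\exists_1[g]=\bigvee_{b:\,g(b)=1}\ \bigwedge_{z\in E(b)}A_z .$$
This satisfies (2).

Suppose that the tables at level $i$ have been built. Let $f$ be a predicate on $\{0,1\}^i$. By De Morgan's laws, at the cost of doubling its size, a circuit for $f$ becomes a monotone circuit in the literals "$u_j=b$". Let $\langle f\rangle_{\alpha,y}$ be this circuit with each literal "$u_j=b$" replaced by $\sigma_i(\alpha,y,j,b)$. Also put
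$$\mathrm{occ}_{\alpha,y}=\sigma_i(\alpha,y,1,0)\vee\sigma_i(\alpha,y,1,1).$$
For a predicate $g$ on $\{0,1\}^{i+1}$, define
$$\exists_{i+1}[g]=\bigwedge_{\alpha\in\mathbb K}\ \bigvee_{y\in\mathbb K}\ \bigvee_{b\in\{0,1\}}\Big(\mathrm{occ}_{\alpha,y}\wedge\langle g(ub)\rangle_{\alpha,y}\wedge\bigwedge_{z}\big(A_z\vee\langle z\notin E(ub)\rangle_{\alpha,y}\big)\Big). \tag{3}$$
The expressions in angle brackets are predicates of $u$, with $b$ and $z$ fixed. We verify (2) at level $i+1$, assuming it for the tables at level $i$.

Suppose that $ub\in U_{i+1}$ and $g(ub)=1$. For any $\alpha$, take $y=u(\alpha)$. Since $u\in U_i$, we have $\mathrm{occ}_{\alpha,y}=1$, and every literal true of $u$ is replaced by a gate with value 1. By monotonicity, $\langle f\rangle_{\alpha,y}\ge f(u)$ for every $f$. Moreover $A_z=1$ for all $z\in E(ub)$. Thus the term for $(y,b)$ equals 1, and so does (3).

Conversely, suppose that (3) equals 1. Choose $\alpha$ injective on $U_i$, and a pair $(y,b)$ whose term equals 1. Since $\mathrm{occ}_{\alpha,y}=1$, exactly one $u\in U_i$ has $u(\alpha)=y$. The gates $\sigma_i(\alpha,y,\cdot,\cdot)$ then carry exactly the literals of $u$, so $\langle f\rangle_{\alpha,y}=f(u)$ for every $f$. It follows that $g(ub)=1$ and $E(ub)\subseteq A$, so $ub\in U_{i+1}$. This proves (2).

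Let
$$C=\exists_n[\varphi]\ \vee\ \bigwedge_z A_z .$$
There are at most $2n^2|\mathbb K|^2$ table gates. Each is computed by (3) from the inputs and the shared tables of the preceding level, using polynomially many new gates. So $C$ can be built in polynomial time. It rejects the empty set and accepts the full set, so its constants can be eliminated.

If $u$ satisfies $\varphi$, let $A=\bigcup_{j\le n}E(u_1\cdots u_j)$. Then $|A|\le nq\le s^\eta<d$ and $u\in U_n$, so $C$ accepts $A$ by (2). If $\varphi$ is unsatisfiable and $|A|<d\le s$, both terms of $C$ vanish. □

## 4. Amplifying the gap

Two things remain before Lemma 2 yields a hard rule system. Its gap is large compared with the number of inputs, but not compared with the number of gates. Also, a generating set is free to contain gates, including the output gate. We deal with both by placing a copy of $C$ on every line of a grid. The lower bound is the polynomial argument that Balister et al. (2018) used for line percolation.

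**Theorem 1.** *For every $0<\varepsilon<1/2$, it is NP-hard to distinguish rule systems $\mathcal R$ of size $m$ with $\kappa(\mathcal R)\le m^\varepsilon$ from those with $\kappa(\mathcal R)\ge m^{1-\varepsilon}$.*

**Proof:** Apply Lemma 2 with $\eta=\varepsilon/3$. The circuit has at most $s^c$ gates for a constant $c\ge1$. Let $D=\lceil(c+1)/\eta\rceil$, and identify the inputs of $C$ with $[s]=\{1,\dots,s\}$.

For each axis-parallel line $\ell$ of $[s]^D$, take a copy $C_\ell$ of $C$ whose inputs are the points of $\ell$ in their natural order. The elements of $\mathcal R$ are the grid points and the gates of all copies. There are three kinds of rules:

- An AND gate $g$ with inputs $u,u'$ gives $\{u,u'\}\to g$.
- An OR gate $g$ with inputs $u,u'$ gives $\{u\}\to g$ and $\{u'\}\to g$.
- The output gate $g$ of $C_\ell$ gives $\{g\}\to p$ for every $p\in\ell$.

There are $Ds^{D-1}$ lines, so for large $s$ we have
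$$s^D\le m\le s^{D+c+1}\le s^{(1+\eta)D}.$$

Suppose that $C$ accepts $S$ with $|S|\le s^\eta$. We claim that $S^D$ generates $\mathcal R$. Assume that $[s]^{j-1}\times S^{D-j+1}$ has been derived. On each line in direction $j$ that meets this set, the positions in $S$ have been derived. The output gate follows, and then the whole line. This gives $[s]^j\times S^{D-j}$. After $D$ steps we have every point, and hence every gate, since $C$ has no constants. Therefore $\kappa(\mathcal R)\le s^{\eta D}\le m^\varepsilon$.

Now suppose that $C$ rejects all sets of size less than $d$. Let $Z$ be a set of fewer than $d^D/s$ elements. Replace each gate in $Z$ by all the points of its line. This gives a set $Z'$ of fewer than $d^D$ points.

The real polynomials in $D$ variables with degree less than $d$ in each variable form a space of dimension $d^D$. Some nonzero polynomial in this space therefore vanishes on $Z'$. Let $W$ be its zero set in the grid. Since $d\le s$, the set $W$ is not the whole grid. Every line either lies in $W$ or meets it in fewer than $d$ points.

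Add to $W$, for each line $\ell$, the gates of $C_\ell$ that have value 1 on input $W\cap\ell$. The resulting set contains $Z$, because all gates on a line inside $W$ have value 1. It is closed under the gate rules. It is also closed under the output rules, because the output of $C_\ell$ has value 1 only when $\ell\subseteq W$. So $Z$ does not generate $\mathcal R$, and
$$\kappa(\mathcal R)\ge d^D/s\ge s^{(1-2\eta)D}\ge m^{1-3\eta}.\qquad\square$$

## 5. From rule systems to sources

We now construct a distribution whose good networks correspond to small generating sets. We must be able to sample it without knowing a generating set, and it must contain no useful dependencies besides the intended ones.

Each element will carry a word of $w$ bits, and all words will be linear functions of a short seed. A rule computes its head by applying dense random matrices to its body and adding an offset. A predictor that reads few variables can follow this computation forward but cannot reverse it.

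Fix $0<\varepsilon<1$ and put $\eta=\varepsilon/11$. Let $\mathcal R$ be a rule system of sufficiently large size $m$, with element set $V$. Set
$$\delta=\lceil m^\eta\rceil,\qquad \Delta=2\delta(\delta+1),\qquad w=\delta\Delta .$$
Extend $\mathcal R$ with *slots* $o_1,\dots,o_\delta$ and *entries* $(i,v)$ for $i\le\delta$ and $v\in V$, together with the rules
$$(i,v)\to o_i,\qquad (i,v)\to v,\qquad v\to(i,v).$$
Slots and entries will allow an unknown generating set to supply part of the seed.

All linear algebra in this section is over $\mathbb F_2$. Make the following independent random choices:

- a uniform invertible $w\times w$ matrix $M_{\rho,u}$ for each rule $\rho$ of the extended system and each $u$ in its body;
- a uniform $w\times(\Delta+1)w$ matrix $F_u$ for each element $u$ that is not a slot.

The *seed* consists of $x\in\mathbb F_2^{(\Delta+1)w}$ and $y_1,\dots,y_\delta\in\mathbb F_2^w$. It has $r=(\Delta+1+\delta)w$ bits. The *words* are
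$$c_v=F_vx\quad(v\in V),\qquad c_{o_i}=y_i,\qquad c_{(i,v)}=F_{(i,v)}x+M^{-1}y_i,$$
where $M$ is the matrix of the rule $(i,v)\to o_i$. For a rule $\rho$ with head $v$, and for $j\le w$, define
$$R_{\rho,j}=\sum_{u\in\mathrm{body}(\rho)}(M_{\rho,u}c_u)_j,\qquad L_{\rho,j}=(c_v)_j+R_{\rho,j}.$$
Thus
$$(c_v)_j=R_{\rho,j}+L_{\rho,j}. \tag{4}$$
For a rule $(i,v)\to o_i$, the terms in $y_i$ cancel, so the offset $L_{\rho,j}$ depends only on $x$.

The observed variables are:

- **(a)** the bits of $x$;
- **(b)** the bits of all words;
- **(c)** the successive partial sums of each $R_{\rho,j}$, written as a linear combination of the $w$ or $2w$ bits of the body words;
- **(d)** the successive partial sums of each $L_{\rho,j}$, written as a linear combination of the $r$ seed bits, with those of $x$ first.

Terms with coefficient zero are retained, so different variables may be equal as linear forms. Variables of types (c) and (d) *belong* to their pair $(\rho,j)$. The others belong to no pair.

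Let $P$ be the distribution of all $N$ variables when the seed is uniform. It can be sampled in polynomial time, and
$$H(P)=r=O(\delta^5),\qquad m\le N=O(m\delta^9). \tag{5}$$
The template has an edge into each partial sum from the preceding partial sum, if there is one, and an edge from the bit being added. It also has the two edges into $(c_v)_j$ given by each identity (4). In total it has at most $4N$ edges.

**Lemma 3.** *If $\kappa(\mathcal R)\le\delta$, then $P$ is a source of the template.*

**Proof:** Let $v_1,\dots,v_\delta$ generate $\mathcal R$, with repetitions if necessary. The map from the seed to $(x,c_{(1,v_1)},\dots,c_{(\delta,v_\delta)})$ is a bijection. These $r$ variables are therefore independent fair bits, and we place them first.

For each rule $(i,v_i)\to o_i$, compute the partial sums of its $R$-forms from $c_{(i,v_i)}$, and those of its $L$-forms from $x$. Then obtain $y_i$ by (4). The whole seed is now available, so all remaining variables of type (d) can be computed.

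Next apply the rules $(i,v_i)\to v_i$, then a sequence of rules that derives all of $V$, and then the rules $v\to(i,v)$. To apply a rule, compute its variables of type (c), and obtain its head by (4) unless the head is already available. Finally compute the remaining variables of type (c).

Every variable after the first $r$ has been expressed as a sum of at most two earlier variables, along template edges. This defines a pruning with distribution $P$. □

Given an ordering of the variables, call a variable *free* if, as a linear form in the seed, it is not a sum of at most $\Delta$ earlier variables. The empty sum is allowed.

**Lemma 4.** *With probability $1-o(1)$ over the matrices, every ordering has at least $\kappa(\mathcal R)/2$ free variables.*

**Proof:** We first show that short linear relations among the variables must hold formally. Consider the space with one component $\mathbb F_2^w$ for each element that is not a slot. Give each variable $\omega$ a *symbol* $[\omega]$ in this space:

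- Bits of $x$ and bits of slot words have symbol 0.
- Any other word bit has the corresponding unit vector.
- A variable of type (c) has its vector of coefficients.
- Every variable of type (d) belonging to $(\rho,j)$ has symbol $\lambda_{\rho,j}=[(c_v)_j]+[R_{\rho,j}]$, where $v$ is the head of $\rho$.

Symbols depend only on the matrices $M$. For $u$ in the body of $\rho$, the $u$-component of $\lambda_{\rho,j}$ is row $j$ of $M_{\rho,u}$.

For a vector $a=(a_u)$ in the symbol space, put $\Phi(a)=\sum_u a_u^{\mathsf T}F_u$. The coefficient vector of $x$ in a variable $\omega$ of type (b) or (c) is $\Phi([\omega])$. For type (d), it is an initial segment of $\Phi([\omega])$ followed by zeros. Divide the coordinates of $x$ into $\Delta+1$ consecutive blocks of length $w$. We use two properties of the random matrices.

**(i)** If $a\ne0$ is a sum of at most $\Delta+1$ symbols, then $\Phi(a)$ is nonzero on every block.

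Given the matrices $M$, each such $\Phi(a)$ is uniform. So (i) fails with probability at most $(\Delta+1)(N+1)^{\Delta+1}2^{-w}$.

**(ii)** Row $j$ of $M_{\rho,u}$ is never the sum of the $u$-components of the symbols of at most $\Delta$ variables that do not belong to $(\rho,j)$.

Those components are determined by the other rows of the matrices $M$. Given these, the row in question is uniform on a set of size $2^{w-1}$. There are at most $N$ rows in all, so (ii) fails with probability at most $N(N+1)^\Delta2^{1-w}$.

Both bounds are $o(1)$, since $w=\delta\Delta$ and $\log N=o(\delta)$. Assume (i) and (ii) from now on.

Suppose that a variable $\omega$ of type (b) or (c) is a sum of at most $\Delta$ variables. Discard each block that contains a summand of type (a), or the cutoff point of a summand of type (d). At least one block remains. On that block, each summand $\omega'$ either vanishes or agrees with $\Phi([\omega'])$. By (i),
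$$[\omega]\text{ is the sum of the symbols of some of the summands.} \tag{6}$$

Now fix an ordering, and form a set $O\subseteq V$ as follows. For each free word bit take its element, and for each free variable of type (c) take the body of its rule. Replace each entry $(i,v)$ by $v$, and omit slots. Each free variable contributes at most two elements, so it suffices to prove that $O$ generates $\mathcal R$.

Let $W_0$ be the closure of $O$ in $\mathcal R$. Let $W$ consist of $W_0$, all entries $(i,v)$ with $v\in W_0$, and all slots. Then $W$ is closed in the extended system. Let $\pi$ delete the components indexed by $W$. Call a variable $\omega$ *tame* if $\pi[\omega]$ is zero or equals $\pi\lambda_{\rho,j}$ for some pair $(\rho,j)$. We show by induction along the ordering that every variable is tame.

Variables of types (a) and (d) are tame by definition. Free variables of types (b) and (c) are tame by the choice of $O$. Let $\omega$ be of type (b) or (c) and not free. By (6) and the induction hypothesis,
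$$\pi[\omega]=\sum_{(\rho,j)\in J}\pi\lambda_{\rho,j} \tag{7}$$
for a set $J$ of at most $\Delta$ distinct pairs, each with $\pi\lambda_{\rho,j}\ne0$.

Take $(\rho,j)\in J$. Some element $u$ of the body of $\rho$ lies outside $W$. Otherwise the head would also lie in $W$, and $\pi\lambda_{\rho,j}$ would vanish. The $u$-component of (7) expresses row $j$ of $M_{\rho,u}$ as the sum of the $u$-components of $[\omega]$ and of at most $\Delta-1$ symbols belonging to other pairs. By (ii), $\omega$ must belong to $(\rho,j)$. A variable belongs to at most one pair, so $|J|\le1$ and $\omega$ is tame. This completes the induction.

Finally, suppose that some $v\in V$ lies outside $W_0$, and let $\omega$ be a bit of $c_v$. It is not free, so (7) applies. It belongs to no pair, so $J$ is empty and $\pi[\omega]=0$. But $[\omega]$ is a unit vector in a component that $\pi$ retains. This contradiction shows that $W_0=V$. □

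Each free variable costs a shallow network at least one bit on average. To handle mixtures, we need this cost to be concentrated.

**Lemma 5.** *Suppose that every ordering has at least $K\ge32\delta$ free variables. Then every $\delta$-local distribution $Q$ satisfies*
$$\Pr_{X\sim P}\big[-\log Q(X)<K/4\big]\le2^{-\delta}.$$

**Proof:** Consider one network of depth $\delta$, whose ordering has $z\ge K$ free variables. At each leaf, let the network guess the more probable value, breaking ties in a fixed way. A variable that is guessed wrongly receives probability at most $1/2$.

We claim that the error indicators of the free variables are $2\delta$-wise independent fair bits. Take free variables $\omega_1,\dots,\omega_t$, in order, with $t\le2\delta$. Evaluate their $t$ decision trees, and read $\omega_1,\dots,\omega_{t-1}$. This procedure queries fewer than $t(\delta+1)\le\Delta$ variables, all earlier than $\omega_t$. Its outcome determines the first $t-1$ indicators and the guess for $\omega_t$. Each outcome restricts the seed to an affine subspace, defined by forms whose span does not contain $\omega_t$. So $\omega_t$ is uniform given the outcome. The claim follows by induction on $t$.

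Let $S$ be the number of errors on free variables. Its central moment of order $2\delta$ equals that of a binomial variable, and is at most $(2\delta z/4)^\delta$. By Markov's inequality,
$$\Pr[S<z/4]\le\frac{(2\delta z/4)^\delta}{(z/4)^{2\delta}}=\Big(\frac{8\delta}{z}\Big)^{\delta}\le4^{-\delta}.$$
Take a union bound over the components of $Q$. With probability at least $1-2^{-\delta}$, each of them gives $X$ probability at most $2^{-K/4}$. The same then holds for their mixture. □

Together these lemmas give the following reduction.

**Theorem 2.** *Fix $0<\varepsilon<1$ and let $\gamma=\varepsilon/22$. In expected polynomial time, one can map a 3-CNF formula $\varphi$ to a template with $N$ nodes and at most $4N$ edges, and to a sampler for a distribution $P$ with $H(P)\le N^\varepsilon$, such that:*

1. *If $\varphi$ is satisfiable, $P$ is a source of the template.*
2. *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ over the reduction, every $N^\gamma$-local distribution $Q$ satisfies*
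$$\Pr_{X\sim P}\big[-\log Q(X)<N^{1-\varepsilon}\big]\le2^{-N^\gamma}.$$

**Proof:** Apply the reduction of Theorem 1 with parameter $\eta=\varepsilon/11$, followed by the construction above. The invertible matrices are drawn by rejection sampling. By (5), $H(P)=O(m^{5\eta})$ and $m\le N=O(m^{1+9\eta})$. For large $m$ this gives
$$H(P)\le N^\varepsilon,\qquad N^\gamma\le\delta,\qquad N^{1-\varepsilon}=O(m^{1-2\eta})\le m^{1-\eta}/8 .$$
Part 1 follows from Lemma 3. Part 2 follows from Lemmas 4 and 5 with $K=m^{1-\eta}/2$. □

We can now show that the factor $N$ in (1) has the best possible exponent for efficient local learners. We also state the conclusion for batch learning and for maximum-likelihood structure selection.

**Theorem 3.** *Fix $0<\varepsilon<1$ and let $\gamma=\varepsilon/66$. Unless NP = RP, none of the following exists. In parts 1 and 2, the guarantee is required only for sources $P$ of templates with at most $4N$ edges.*

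1. *An efficient $N^\gamma$-local online learner whose expected cumulative loss is at most*
$$N^{1-\varepsilon}\,T\,H(P)+N^bT^{1-c}$$
*for all $T$, where $b,c>0$ are any constants.*
2. *An efficient $N^\gamma$-local learner that, from polynomially many examples and with probability at least $2/3$, outputs $Q$ with $\mathbb E_{X\sim P}[-\log Q(X)]\le N^{1-\varepsilon}H(P)$.*
3. *For any fixed $k\ge2$, a polynomial-time algorithm that approximates within $N^{1-\varepsilon}$ the least logarithmic loss, on a given binary data set, of a Bayesian network with at most $k$ parents per node.*

**Proof:** Apply Theorem 2 with parameter $\varepsilon/3$, and put $\theta=N^{1-\varepsilon/3}$. Then $N^{1-\varepsilon}H(P)\le N^{1-2\varepsilon/3}=o(\theta)$. In each case we decide satisfiability with bounded error. This gives NP ⊆ BPP, which implies NP = RP (Ko, 1982).

For part 1, run the learner on $T=\lceil N^{b/c}\rceil$ samples from $P$, and accept if its loss is less than $T\theta$. If $\varphi$ is satisfiable, the expected loss is at most $T(N^{1-2\varepsilon/3}+1)$. By Markov's inequality we accept with probability $1-o(1)$. If $\varphi$ is unsatisfiable, apply Theorem 2 to each $Q_t$, conditionally on the past. We accept with probability at most $o(1)+T2^{-N^\gamma}=o(1)$.

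For part 2, train the learner, draw a fresh $X$, and accept if $-\log Q(X)<\theta$. The same estimates give acceptance probability at least $2/3-o(1)$ in the satisfiable case and $o(1)$ in the other.

For part 3, use $N$ samples from $P$ as the data set. If $\varphi$ is satisfiable, the network of Lemma 3 has loss exactly $H(P)$ on every sample. Suppose that $\varphi$ is unsatisfiable. By Hoeffding's inequality, with probability $1-o(1)$ all empirical marginals on at most $k+1$ variables are uniformly within $o(1)$ of the true marginals. A free variable then has empirical conditional entropy at least $1/2$ given any $k$ earlier variables. The average loss of a network is at least the sum of its empirical conditional entropies. By Lemma 4 and the estimates in the proof of Theorem 2, every ordering has at least $4\theta$ free variables. So every network has average loss at least $2\theta$, and the approximation separates the two cases. □

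## 6. Conclusions

For a tree, or for an acyclic network template, an efficient mixture matches the best pruning up to a small additive term. Once the pruning must also break cycles, an efficient local learner cannot improve the exponent of the guarantee given by the empty network, unless NP = RP. For maximum-likelihood structure selection the change occurs between one parent per node, where the optimum can be computed exactly, and two.

Some restriction on the predictor is necessary for our sources. They are uniform on linear subspaces of dimension at most $N^\varepsilon$, so Gaussian elimination learns them, using up to $N^\varepsilon$ parents per node. The depth bound in Theorem 2 is therefore best possible up to the constant in its exponent. We leave open whether a polynomial factor holds against all efficient predictors under a cryptographic assumption. Our sources also use deterministic tables, and our circuits depend on sharing gates. The corresponding questions for tables bounded away from zero and for monotone formulas are not settled here.

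## Appendix: On monotone circuits and target sets

The size of a monotone circuit is its number of inputs and gates. Its optimum is the least size of a set that it accepts.

In *target set selection*, each vertex of an undirected graph has a threshold, and becomes active once that many of its neighbors are active. The optimum is the least number of initially active vertices that eventually activate the whole graph. The size of an instance is its number of vertices.

**Theorem 4.** *For every $0<\varepsilon<1/2$, it is NP-hard to distinguish instances of size $m$ with optimum at most $m^\varepsilon$ from those with optimum at least $m^{1-\varepsilon}$, both for monotone circuits and for target set selection with thresholds in $\{1,2\}$.*

**Proof:** For circuits we use self-composition, as did Alekhnovich et al. (2001). Take $C$ from Lemma 2 with $\eta=\varepsilon/2$. Put $C_1=C$, and obtain $C_{j+1}$ by feeding the outputs of $s$ disjoint copies of $C_j$ into $C$. The optimum of $C_D$ is the $D$th power of the optimum of $C$. Its size $m$ lies between $s^D$ and $s^D(1+|C|)$, so $m\le s^{(1+\eta)D}$ for a large enough constant $D$. In the satisfiable case the optimum is at most $s^{\eta D}\le m^\eta$. In the other case it is at least $s^{(1-\eta)D}\ge m^{1-2\eta}$.

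For target sets, start with a rule system $\mathcal R$ from Theorem 1 with parameter $\varepsilon/2$. Create a vertex of threshold 1 for each element, and a vertex of threshold $|B|$ for each rule $B\to v$. Connect each body element to its rule, and each rule to its head, by a one-way connector of the kind used by Chen (2009). A connector from $a$ to $b$ has new vertices $p,p'$ of threshold 1 and $p''$ of threshold 2, with edges
$$ap,\quad ap',\quad pp'',\quad p'p'',\quad p''b .$$
The number of vertices is within a constant factor of the size of $\mathcal R$.

An active $a$ activates the connector, which then supplies one active neighbor to $b$. If $a$ is inactive and no vertex of the connector is initially active, the connector remains inactive whatever happens at $b$. Activation from a set of element vertices therefore follows the rules of $\mathcal R$ exactly, and a generating set activates the whole graph.

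Conversely, take any target set. Replace each connector vertex in it by the origin of its connector, and then replace each rule vertex by its body. The resulting set of elements is at most twice as large. It activates the original target set, so it generates $\mathcal R$. The optimum thus lies between $\kappa(\mathcal R)/2$ and $\kappa(\mathcal R)$, and the claim follows for large instances. □

## References

Alekhnovich, M., Buss, S., Moran, S., & Pitassi, T. (2001). Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic, 66*(1), 171–191.

Balister, P., Bollobás, B., Lee, J., & Narayanan, B. (2018). Line percolation. *Random Structures & Algorithms, 52*(4), 597–616.

Bhattacharyya, A., Choo, D., Gayen, S., & Myrisiotis, D. (2025). Learnability of parameter-bounded Bayes nets. *Proceedings of AAAI*. arXiv:2407.00927.

Bhattacharyya, A., Gayen, S., George John, P., Sen, S., & Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.

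Buntine, W. (1991). Theory refinement on Bayesian networks. *Proceedings of UAI*.

Charikar, M., Naamad, Y., & Wirth, A. (2016). On approximating target set selection. *Proceedings of APPROX/RANDOM*.

Chen, N. (2009). On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics, 23*(3), 1400–1415.

Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*. Springer.

Chickering, D. M., Heckerman, D., & Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research, 5*, 1287–1330.

Chow, C. K., & Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory, 14*(3), 462–467.

Dasgupta, S. (1999). Learning polytrees. *Proceedings of UAI*.

Dinur, I., Harsha, P., & Kindler, G. (2015). Polynomially low error PCPs with polyloglog n queries via modular composition. *Proceedings of STOC*.

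Dinur, I., & Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters, 89*(5), 247–254.

Goldreich, O., & Levin, L. A. (1989). A hard-core predicate for all one-way functions. *Proceedings of STOC*.

Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM, 56*(4), Article 20.

Harviainen, J., Sommer, F., & Sorge, M. (2026). Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

Helmbold, D. P., & Schapire, R. E. (1997). Predicting nearly as well as the best pruning of a decision tree. *Machine Learning, 27*(1), 51–68.

Hirahara, S. (2022). NP-hardness of learning programs and partial MCSP. *Proceedings of FOCS*.

Ko, K. (1982). Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters, 14*(1), 39–43.

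Krichevsky, R. E., & Trofimov, V. K. (1981). The performance of universal encoding. *IEEE Transactions on Information Theory, 27*(2), 199–207.

Lucchesi, C. L., & Osborn, S. L. (1978). Candidate keys for relations. *Journal of Computer and System Sciences, 17*(2), 270–279.

Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences, 79*(1), 144–151.

Pereira, F. C., & Singer, Y. (1999). An efficient extension to mixture techniques for prediction and decision trees. *Machine Learning, 36*, 183–199.

Shoup, V. (1990). New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation, 54*, 435–447.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *Proceedings of FOCS*.

Willems, F. M. J., Shtarkov, Y. M., & Tjalkens, T. J. (1995). The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory, 41*(3), 653–664.
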